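# The Rank Threshold for LoRA Is Set by the Intrinsic Dimension of the Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Known rank thresholds for LoRA in the neural tangent kernel regime compare the size of the adapter with the number $KN$ of scalar outputs. When $K$ is a vocabulary size, they say little. For Gaussian Jacobians we give three results that replace this count. First, for a general smooth convex loss and any target value, the threshold is the intrinsic dimension $D$: the number of random linear parameters needed to reach the target. For an $m\times n$ layer with $m\ge n$, with high probability every second-order stationary point reaches the target if $rm\ge 25D$, and no rank-$r$ update reaches it if $rm\le D/5$. Second, for cross-entropy the threshold is $rm\asymp N\ln K$. Above it, gradient flow drives the loss to zero from almost every initialization, for arbitrary pretrained logits and without a Polyak–Łojasiewicz assumption. Third, for many classes and an uninformative pretrained model, we find the sharp constant. At every rank $r=o(n)$, including ranks too small to fit the data, every second-order stationary point is asymptotically optimal. For a square layer, training lowers the total loss by one nat per trainable parameter until the labels are learned.

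## 1 Introduction

Low-rank adaptation (LoRA; Hu et al., 2022) fine-tunes a weight matrix through an update $uv^\top$, with $u\in\mathbb R^{m\times r}$ and $v\in\mathbb R^{n\times r}$. The factorization makes training nonconvex, and one would like to know how small $r$ can be before optimization fails.

For $N$ examples and $K$ outputs in the neural tangent kernel (NTK) regime, Jang et al. (2024) exclude spurious local minima of a generically perturbed objective when $r(r+1)/2>KN$. Park (2026) proposes the condition $r(m+n)-r^2>C^*KN$ for squared error with Gaussian Jacobians, with a numerically calibrated $C^*$. Park also suggests that the threshold depends on the loss and that cross-entropy is easier. That paper's cross-entropy theorem assumes a Polyak–Łojasiewicz (PL) inequality and at least $KN$ trainable directions. It leaves open an unconditional guarantee, a derived constant, and the dependence on $K$.

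We obtain all three for Gaussian Jacobians.

1. **General losses (Theorem 1).** Up to absolute constants, the threshold is a squared Gaussian width determined by the loss. This width is the intrinsic dimension of the task, the quantity that originally motivated LoRA. No condition number enters.
2. **Cross-entropy (Theorem 2).** Order $N\ln K$ parameters are necessary and sufficient. For large $K$ this is far below $KN$. The Jacobian of the logits is then far from surjective, and dimension counting does not apply.
3. **The sharp constant (Theorem 3).** As $K\to\infty$, the optimal rank-$r$ loss and the loss reached by gradient flow both equal
$$
\Big(\ln K-\frac{r(\sqrt m+\sqrt n)^2}{2N}\Big)_+ +o(\ln K).
$$
In this asymptotic sense, cross-entropy has no bad local minima even at rank one.

Section 2 reviews related work and Section 3 fixes the model. Section 4 states the results, and Sections 5 and 6 discuss their scope. Full proofs are in Appendices A–C.

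## 2 Related work

**LoRA and factorization landscapes.** Besides the dimension counts above, there are guarantees under restricted isometry or restricted strong convexity (Bhojanapalli et al., 2016; Kim et al., 2025). Zhang et al. (2026) develop this approach for cross-entropy, assuming a low-rank regularized minimizer and two-sided curvature bounds. We assume neither. Indeed, the curvature of cross-entropy vanishes as the data are fitted. Our treatment of rank-deficient points is the standard one (Burer and Monteiro, 2003; Jang et al., 2024).

**Intrinsic dimension.** Li et al. (2018) and Aghajanyan et al. (2021) measure the smallest random subspace in which training succeeds. Larsen et al. (2022) relate it to Gaussian width through the theorem of Gordon (1988). These works concern the existence of a solution in a linear subspace. Theorem 1 controls every second-order stationary point of a nonconvex parameterization.

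**Memorization capacity.** Schulman et al. (2025) argue that LoRA's capacity should be compared with the information in the data, and Tan et al. (2026) measure a few bits per parameter. For linear associative memories, Barnfield et al. (2026) prove that $2N\ln N$ parameters is the sharp storage threshold. Giorlandino et al. (2026) prove a rank-constrained threshold in a decoupled model, and note that gradient methods are not guaranteed to attain it. The storage threshold in Theorem 3 is the analogue of theirs for our features. The main new content of that theorem is the guarantee for all second-order stationary points and for gradient flow, on both sides of the threshold.

**Counting critical points.** The Kac–Rice formula has been used to count local minima of empirical risks in proportional limits (Maillard et al., 2020; Montanari and Saeed, 2026). Our count is nonasymptotic and depends on the loss only through a width. Its key estimate, Lemma 2, is an analogue of McMullen's inequality for the Wills functional (McMullen, 1991; Vitale, 1996). Its proof uses the normal shift familiar from Steiner formulas (McCoy and Tropp, 2014). The entropy computation in Appendix C is that of the random energy model (Derrida, 1981).

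## 3 Setup and background

Throughout, $m\ge n\ge r\ge1$. We write $|\cdot|$ for the Euclidean or Frobenius norm, $g$ for a standard Gaussian vector, and $\omega=\sqrt m+\sqrt n$.

**The model.** In the NTK regime the outputs are affine in the update $\Delta$, so the empirical risk is
$$
\hat L(\Delta)=\ell(\mathcal A\Delta),\qquad \mathcal A:\mathbb R^{m\times n}\to\mathbb R^M .
$$
As in Park's Gaussian model, $\mathcal A$ has independent $\mathcal N(0,1)$ entries. The deterministic function $\ell$ contains the labels and the pretrained outputs. We assume that $\ell$ is $C^2$, that it depends only on the orthogonal projection of its argument onto some subspace, and that its Hessian is everywhere positive definite on that subspace. Squared error, logistic loss and cross-entropy all qualify.

This class of losses is closed under composition with linear maps. Theorem 1 therefore also covers centered Gaussian Jacobians with covariance $\Theta\otimes\Sigma_1\otimes\Sigma_2$, where $\Theta\succeq0$ is an arbitrary kernel matrix on examples and outputs and $\Sigma_1,\Sigma_2\succ0$. One absorbs $\Theta^{1/2}$ into $\ell$ and $\Sigma_1^{1/2},\Sigma_2^{1/2}$ into $u,v$.

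**LoRA.** The objective is $(u,v)\mapsto\hat L(uv^\top)$. With $R=\nabla\hat L(uv^\top)$, its gradient is $(Rv,R^\top u)$ and its Hessian form is
$$
\nabla^2\hat L(uv^\top)[\dot uv^\top+u\dot v^\top]+2\langle R,\dot u\dot v^\top\rangle. \tag{1}
$$
A *second-order stationary point* (SOSP) has zero gradient and positive semidefinite Hessian. Every local minimum is an SOSP. At any stationary point $\langle R,uv^\top\rangle=0$, so
$$
\langle\nabla\ell(x),x\rangle=0\quad\text{for }x=\mathcal A(uv^\top). \tag{2}
$$

**Gaussian width.** For a nonempty closed set $T$ of unit vectors, let $w(T)=\mathbb E\max_{y\in T}\langle g,y\rangle$. The unit matrices of rank at most $r$ have width at most $\sqrt r\,\omega$. We use Gaussian concentration for Lipschitz functions freely, along with the following standard result.

**Lemma 1** (Gordon, 1985, 1988). *Let $S,T$ be nonempty closed sets of unit vectors, $\Gamma$ a standard Gaussian matrix, and $t\ge0$. Each of the following holds with probability at least $1-e^{-t^2/2}$:*
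$$
\max_{x\in S}\max_{y\in T}\langle y,\Gamma x\rangle\le w(T)+w(S)+t,\qquad
\min_{x\in S}\max_{y\in T}\langle y,\Gamma x\rangle\ge w(T)-w(S)-t .
$$

**Intrinsic dimension.** For a target $\alpha$ with $\inf\ell<\alpha<\ell(0)$, define
$$
\mathcal Z_\alpha=\{z:\ |z|=1,\ \langle z,x\rangle\le0\text{ whenever }\ell(x)\le\alpha\},\qquad D(\alpha)=w(\mathcal Z_\alpha)^2 .
$$
Consider a linear model with $p$ Gaussian features. By Lemma 1 and convex separation, it reaches loss $\alpha$ with high probability when $\sqrt p-\sqrt{D(\alpha)}$ is large and positive, and fails when this difference is large and negative. For squared error and $\alpha=\varepsilon\ell(0)$, the set $\mathcal Z_\alpha$ is a spherical cap and $D(\alpha)\sim(1-\varepsilon)M$.

## 4 Theoretical results

### 4.1 A threshold for general convex losses

We bound the expected number of SOSPs after minimizing out the scale of the update. By restricting to a subspace, assume that $\nabla^2\ell\succ0$.

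Let $\Omega$ be the set of $\xi\ne0$ for which some $\tau>0$ satisfies $\langle\nabla\ell(\tau\xi),\xi\rangle=0$ and $\nabla\ell(\tau\xi)\neq0$. This $\tau=\tau(\xi)$ is unique. By the implicit function theorem, $\Omega$ is open and $\tau$ is $C^1$. The function $\phi(\xi)=\ell(\tau(\xi)\xi)$ has gradient $\tau\nabla\ell(\tau\xi)$, so it is $C^2$. Put
$$
\nu=\frac{\nabla\phi}{|\nabla\phi|},\qquad \Pi=I-\nu\nu^\top,\qquad Q=\frac{\Pi\,\nabla^2\phi\,\Pi}{|\nabla\phi|}.
$$
Note that $\nu(\xi)\perp\xi$. For a closed set $\mathcal Z$ of unit vectors, let $\Omega_{\mathcal Z}=\{\xi\in\Omega:\nu(\xi)\in\mathcal Z\}$.

The curvature $Q$ can be arbitrarily large at individual points. On average it is controlled by the width alone.

**Lemma 2** (Curvature of the loss). *We have $Q\succeq0$ on $\Omega$. Let $w>0$ satisfy $w\ge w(\mathcal Z)$, and let $\xi\in\mathbb R^M$ and $\Xi\in\mathbb R^{M\times j}$ be independent and standard Gaussian, with $j\ge1$. Then*
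$$
\mathbb E\big[\mathbf 1_{\xi\in\Omega_{\mathcal Z}}\det(\Xi^\top Q(\xi)\,\Xi)\big]\le e\sqrt j\,w^j .
$$

Let $d=r(m+n-r)$, and let $\mathcal S$ be the $(d-1)$-dimensional manifold of unit matrices of rank exactly $r$. At $\theta\in\mathcal S$, let $U_\perp,V_\perp$ be orthonormal bases for the complements of its column and row spaces. Write $\mathrm{II}_{\theta,Y}$ for the second fundamental form of $\mathcal S$ in the normal direction $U_\perp YV_\perp^\top$, and $\mathrm{II}^+_{\theta,Y}$ for its positive part. At most half of its eigenvalues are positive, which is the source of the next bound.

**Lemma 3** (Curvature of the rank constraint). *Let $Y$ be standard Gaussian and $w=\mu\sqrt{rm}$ with $\mu>0$. Then*
$$
(2\pi)^{-(d-1)/2}\int_{\mathcal S}\mathbb E\det\big(wI+\mathrm{II}^+_{\theta,Y}\big)\,d\theta\le\frac{\sqrt2\,r}{\mu\sqrt{rm}}\big(\sqrt2\,e\,\mu(1+\mu)\big)^{rm}.
$$

The Kac–Rice formula combines the two lemmas.

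**Proposition 1.** *Let $\mathcal Z$ be a nonempty closed set of unit vectors with $rm\ge25\,w(\mathcal Z)^2$. With probability at least $1-30re^{-rm/13}$, there is no SOSP at which $\nabla\ell(\mathcal A(uv^\top))$ is a positive multiple of an element of $\mathcal Z$.*

**Theorem 1** (The threshold is the intrinsic dimension). *Let $\inf\ell<\alpha<\ell(0)$.*

*(a) If $rm\ge25D(\alpha)$, then with probability at least $1-30re^{-rm/13}$ every SOSP has loss at most $\alpha$.*

*(b) If $rm\le D(\alpha)/5$, then with probability at least $1-e^{-D(\alpha)/200}$ every update of rank at most $r$ has loss greater than $\alpha$.*

Nonconvexity thus costs at most a constant factor in rank, whatever the loss and the target.

### 4.2 Cross-entropy needs order $N\ln K$ parameters

We allow a frozen output head. Let $h_1,\dots,h_K$ be unit vectors, $K\ge2$, with $\langle h_k,h_l\rangle\le1-\gamma$ for $k\ne l$, where $\gamma>0$. Split $\mathcal A$ into blocks $\mathcal A_1,\dots,\mathcal A_N$, one for each example. Given labels $y_i$ and pretrained logits $f^0_{ik}$, set
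$$
p_i=\operatorname{softmax}\big((f^0_{ik}+\langle h_k,\mathcal A_i\Delta\rangle)_{k\le K}\big),\qquad
\hat L(\Delta)=-\frac1N\sum_i\ln p_{iy_i}. \tag{3}
$$
An orthonormal head has $\gamma=1$ and gives the model with $KN$ independent Gaussian Jacobians.

The PL hypothesis of Park (2026) cannot be used here. For the usual initialization $u=0$, the initial sublevel set contains the origin, which is stationary and almost surely not optimal.

We use Proposition 1 instead. Since iterates can diverge, we must also control the landscape at infinity. Let $L^{\min}$ be the infimum of $\hat L$ over updates of rank at most $r$. Let $L^{\rm so}$ be the supremum of $\hat L$ over SOSPs, with $L^{\rm so}=0$ if there are none.

**Lemma 4** (No traps at infinity). *For the loss (3), the following hold almost surely.*

*(a) From Lebesgue-almost every initial $(u,v)$, gradient flow has limiting loss at most $L^{\rm so}$. In particular $L^{\min}\le L^{\rm so}$.*

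*(b) If $\lambda_j\downarrow0$ and $(u_j,v_j)$ is an SOSP of $\hat L(uv^\top)+\frac{\lambda_j}2(|u|^2+|v|^2)$, then $\limsup_j\hat L(u_jv_j^\top)\le L^{\rm so}$.*

**Theorem 2** (The cross-entropy threshold). *Fix any labels and pretrained logits, and suppose that*
$$
rm\ge50\,\gamma^{-2}N(2+\ln K).
$$
*With probability at least $1-30re^{-rm/13}$:*

*(a) every stationary point has a direction of strictly negative curvature;*

*(b) gradient flow drives the loss to zero from almost every initialization;*

*(c) for all sufficiently small weight decay $\lambda>0$, every SOSP of the regularized objective classifies all $N$ examples correctly.*

*Conversely, there is an absolute constant $c>0$ such that, for an orthonormal head and $rm\le cN\ln K$, we have $L^{\min}>0$ with probability at least $1-e^{-cN\ln K}$.*

For $K=10^5$ and an orthonormal head, $rm\ge676N$ suffices. For $K=2$, the set $\mathcal Z$ used in the proof is a spherical orthant with $w(\mathcal Z)^2\le N/2$, so $rm\ge12.5N$ suffices. This covers rank one at the dimensions $m=n=768$, $N=32$ studied by Park.

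### 4.3 The sharp constant: one nat per parameter

Take an orthonormal head, and consider a sequence of problems with
$$
K\to\infty,\qquad m=O(n),\qquad r=o(n),\qquad\ln K=o(n),\qquad\max_{i,k}|f^0_{ik}|=o(\ln K). \tag{4}
$$
The last condition makes the pretrained model uninformative, with $\hat L(0)=(1+o(1))\ln K$. Put $\kappa=\sqrt{2\ln K}$, and suppose that
$$
\frac{r(\sqrt m+\sqrt n)^2}{2N\ln K}\to\rho\in[0,\infty].
$$

The first lemma says that the upper tail of the logits looks Gaussian for all updates at once. For $b\in[0,1)$, let $J_b=\lceil K^{1-b^2}\rceil$, and let $\operatorname{top}_b(x)$ be the mean of the $J_b$ largest coordinates of $x\in\mathbb R^K$.

**Lemma 5.** *Assume (4) and $\rho<\infty$, and fix $b\in(0,1)$. Then, in probability,*
$$
\sup_{|\theta|=1,\ \operatorname{rank}\theta\le r}\ \frac1{N\kappa}\sum_i\big|\operatorname{top}_b(\mathcal A_i\theta)-b\kappa\big|\to0 .
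$$

The second says that training cannot stop while the update is small.

**Lemma 6.** *Assume (4) and $0<\rho<\infty$. With probability tending to one, every SOSP satisfies $|uv^\top|\ge(\sqrt\rho-o(1))\kappa$.*

By (2), the loss at a stationary point is essentially the mean entropy of the predictions. The two lemmas bound this entropy.

**Theorem 3** (Asymptotic optimality at every rank). *Under (4), in probability,*
$$
\frac{L^{\min}}{\ln K}\to(1-\rho)_+\qquad\text{and}\qquad\frac{L^{\rm so}}{\ln K}\to(1-\rho)_+ .
$$
*Hence gradient flow from almost every initialization has limiting loss $((1-\rho)_++o(1))\ln K$, with probability tending to one. If $\rho>1$, then $L^{\min}=0$ with probability tending to one.*

The sharp rank for fitting the data is therefore $2N\ln K/(\sqrt m+\sqrt n)^2$. For $m=n$ and $\rho>0$, training lowers the total loss $N\hat L$ by
$$
(1+o(1))\min\{2rn,\ N\ln K\},
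$$
and $2rn$ is the number of trainable parameters.

## 5 Limitations

The results concern a linearized model with one adapted matrix and Gaussian Jacobians independent of the labels. Theorem 1 allows an arbitrarily ill-conditioned kernel, but not the heavy-tailed entries that Park measures in RoBERTa. We study training loss, not generalization, and report no experiments.

We do not claim that the constants in Theorems 1 and 2 are sharp. For $\rho>1$ but below the range of Theorem 2, SOSPs with positive loss $o(\ln K)$ may exist. The convergence statements give no rate and no explicit range of weight decay. They hold for almost every initialization, which covers an arbitrarily small random perturbation of the usual one but not $u=0$ itself.

## 6 Conclusion

For Gaussian Jacobians, the rank that LoRA needs is the intrinsic dimension of the task divided by the width of the layer, up to absolute constants. This gives order $KN$ parameters for squared error and order $N\ln K$ for cross-entropy. With many classes, gradient flow asymptotically attains the optimal cross-entropy even when the rank is too small to fit the data.

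## Appendix A. Proofs for the general threshold (Section 4.1)

### A.1 Proof of Lemma 2

**Step 1: Positivity.** Let $\xi,\xi'\in\Omega$, with scales $\tau,\tau'$ and normals $\nu,\nu'$. Convexity of $\ell$ and $\nu\perp\xi$ give
$$
\phi(\xi')\ge\phi(\xi)+\tau'\,|\nabla\ell(\tau\xi)|\,\langle\nu,\xi'\rangle. \tag{5}
$$
Thus $\xi$ minimizes $\phi$ on $\Omega\cap\nu^\perp$, and $Q(\xi)\succeq0$.

**Step 2: An injective shift.** For $s>0$ let $T(\xi)=\xi+s\nu(\xi)$. Suppose that $T(\xi)=T(\xi')$, with the points labeled so that $\phi(\xi')\le\phi(\xi)$. By (5), $\langle\nu,\xi'\rangle\le0$. Taking the inner product with $\nu$ gives
$$
s=\langle\nu,\xi'\rangle+s\langle\nu,\nu'\rangle\le s\langle\nu,\nu'\rangle .
$$
Hence $\nu=\nu'$ and $\xi=\xi'$. So $T$ is injective on $\Omega$.

The derivative of $\nu$ is $\Pi\nabla^2\phi/|\nabla\phi|$. By $\Pi^2=\Pi$ and $\det(I+AB)=\det(I+BA)$, the Jacobian determinant of $T$ is $\det(I+sQ)$. Also $|T(\xi)|^2=|\xi|^2+s^2$ and $\langle T(\xi),\nu(\xi)\rangle=s$.

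**Step 3: Change of variables.** Let $X=\max_{z\in\mathcal Z}\langle g,z\rangle$. This is a 1-Lipschitz function of $g$, so $\mathbb Ee^{sX}\le e^{sw+s^2/2}$. By Step 2 and Markov's inequality,
$$
\mathbb E\big[\mathbf 1_{\Omega_{\mathcal Z}}\det(I+sQ)\big]
=e^{s^2/2}\,\mathbb P\big(g\in T(\Omega_{\mathcal Z})\big)
\le e^{s^2/2}\,\mathbb P(X\ge s)\le e^{sw}.
$$
Let $\mathsf e_j(Q)$ be the $j$th elementary symmetric polynomial of the eigenvalues of $Q$. Since $Q\succeq0$, we have $s^j\mathsf e_j(Q)\le\det(I+sQ)$. Taking $s=j/w$ yields
$$
\mathbb E[\mathbf 1_{\Omega_{\mathcal Z}}\mathsf e_j(Q)]\le(ew/j)^j .
$$
By the Cauchy–Binet formula, $\mathbb E_\Xi\det(\Xi^\top Q\Xi)=j!\,\mathsf e_j(Q)$. The bound $j!\le e\sqrt j\,(j/e)^j$ finishes the proof. ∎

### A.2 Proof of Lemma 3

Put $a=n-r$, $b=m-r$ and $P=rm$, so that $P=rb+r^2$ and $d=P+ra$. Factors with exponent zero are read as one.

**Step 1: Principal curvatures.** In singular bases, $\theta$ has upper left block $\Sigma=\operatorname{diag}(s_1,\dots,s_r)$, with $\sum_l s_l^2=1$. Nearby rank-$r$ matrices satisfy $\theta_{22}=\theta_{21}\theta_{11}^{-1}\theta_{12}$. Hence
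$$
\mathrm{II}_{\theta,Y}[\dot\theta]=2\langle Y,\dot\theta_{21}\Sigma^{-1}\dot\theta_{12}\rangle .
$$
The eigenvalues of this form are $\pm\sigma_j(Y)/s_l$ for $j\le a$ and $l\le r$, together with zeros. Therefore
$$
\det(wI+\mathrm{II}^+_{\theta,Y})=w^{P-1}\prod_{j,l}\big(w+\sigma_j(Y)/s_l\big).
$$

**Step 2: The integrand.** Write $\theta=UXV^\top$. Here $U,V$ are orthonormal bases representing points of the Grassmannians $\mathrm{Gr}(m,r)$ and $\mathrm{Gr}(n,r)$, and $X$ lies in the unit sphere of $\mathbb R^{r\times r}$. The differential has blocks $\dot X$, $\dot UX$ and $X\dot V^\top$, with $\dot U\in\mathbb R^{b\times r}$ and $\dot V\in\mathbb R^{a\times r}$. So
$$
d\theta=|\det X|^{a+b}\,dU\,dV\,dX .
$$
By the arithmetic–geometric mean inequality,
$$
|\det X|^{a+b}\prod_{j,l}(w+\sigma_j/s_l)=\prod_ls_l^{\,b}\prod_{j,l}(ws_l+\sigma_j)\le r^{-rb/2}\Big(\frac w{\sqrt r}+\frac{|Y|}{\sqrt a}\Big)^{ra}.
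$$
A chi variable with $k$ degrees of freedom has $L^q$ norm at most $\sqrt{k+q}$. Thus, for $a\ge1$, the $L^{ra}$ norm of $|Y|$ is at most $\sqrt{ab+ra}=\sqrt{am}$. By Minkowski's inequality, the last display has expectation at most
$$
r^{-r(a+b)/2}(w+\sqrt P)^{ra}.
$$

**Step 3: The volumes.** Write an $m\times r$ matrix as $UX$, with volume element $|\det X|^b\,dU\,dX$, and integrate the Gaussian density. This gives
$$
\operatorname{vol}\mathrm{Gr}(m,r)=(2\pi)^{rb/2}/\,\mathbb E|\det\Gamma|^b
$$
for a standard Gaussian $r\times r$ matrix $\Gamma$. The variable $|\det\Gamma|$ is a product of $r$ independent chi variables. Each has $b$th moment at least $\mathbb E|g_1|^b\ge(b/e)^{b/2}$. Hence
$$
\operatorname{vol}\mathrm{Gr}(m,r)\le(2\pi e/b)^{rb/2},\qquad \operatorname{vol}\mathrm{Gr}(n,r)\le(2\pi e/a)^{ra/2}.
$$
By Stirling's lower bound for the gamma function, the unit sphere of $\mathbb R^{r\times r}$ has volume at most $(2\pi)^{(r^2-1)/2}\sqrt2\,r\,(e/r^2)^{r^2/2}$.

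**Step 4: Collecting terms.** With $w=\mu\sqrt P$, the left side of the lemma is at most
$$
\frac{\sqrt2\,r}{\sqrt P}\Big(\frac{eP}{rb}\Big)^{rb/2}\Big(\frac{eP}{r^2}\Big)^{r^2/2}\Big(\frac{eP}{ra}\Big)^{ra/2}\mu^{P-1}(1+\mu)^{ra}.
$$
Since $rb+r^2=P$, the first two powers have product at most $(2e)^{P/2}$. Since $ra\le P$, the third is at most $e^{P/2}$, and $(1+\mu)^{ra}\le(1+\mu)^P$. ∎

### A.3 Proof of Proposition 1

Replace $\mathbb R^M$ by the subspace on which $\ell$ depends, and intersect $\mathcal Z$ with it. If the intersection is empty there is nothing to prove. Set $P=rm$ and $w=\sqrt P/5$. Call an SOSP *bad* if its loss gradient is a positive multiple of an element of $\mathcal Z$.

**Step 1: Rank-deficient points.** Suppose that an SOSP has $\operatorname{rank}(uv^\top)<r$. Then one factor has a kernel, say $uc=0$ with $|c|=1$. Take $\dot u=xc^\top$ and $\dot v=t\,yc^\top$ in (1). The first term does not depend on $t$, and the second is $2t\,x^\top Ry$. Since $t,x,y$ are arbitrary, $R=0$.

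If this SOSP is bad, then $\mathcal A^*z=0$ for some $z\in\mathcal Z$. The unit sphere of $\mathbb R^{m\times n}$ has width at least $\sqrt{mn/2}\ge\sqrt{P/2}$. By Lemma 1 with $t=\sqrt P/2$, such a $z$ exists with probability at most $e^{-P/8}$.

**Step 2: Full-rank points.** Now let $uv^\top=\tau\theta$ be a bad SOSP, with $\tau>0$ and $\theta\in\mathcal S$. If $\mathcal A\theta=0$, then $\nabla\ell(0)\ne0$ and the Gaussian matrix $\mathcal A^*\nabla\ell(0)$ annihilates $v$. That matrix has full column rank almost surely, so we may assume $\mathcal A\theta\neq0$. By (2), $\mathcal A\theta\in\Omega_{\mathcal Z}$.

The map $(u,v)\mapsto uv^\top$ is a submersion onto the rank-$r$ matrices. Second-order stationarity therefore gives
$$
\hat L(\Delta')\ge\hat L(\tau\theta)-o(|\Delta'-\tau\theta|^2)
$$
for nearby $\Delta'$ of rank $r$. Take $\Delta'=\tau(\mathcal A\theta')\,\theta'$. It follows that $\theta$ is a second-order stationary point of $\phi\circ\mathcal A$ on $\mathcal S$. In other words, the tangent vector field
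$$
F(\theta)=\operatorname{Proj}_{T_\theta\mathcal S}\,\mathcal A^*\nu(\mathcal A\theta)
$$
satisfies $F(\theta)=0$ and $\nabla F(\theta)\succeq0$. Let $\mathcal N$ be the number of $\theta\in\mathcal S$ with these two properties and $\mathcal A\theta\in\Omega_{\mathcal Z}$.

**Step 3: The Kac–Rice formula.** Fix $\theta$. The restrictions of $\mathcal A$ to $\mathbb R\theta$, to $T_\theta\mathcal S$ and to their common orthogonal complement are independent. Let $\xi=\mathcal A\theta$, let $\Xi\in\mathbb R^{M\times(d-1)}$ be the second restriction, and let $Y=U_\perp^\top(\mathcal A^*\nu(\xi))V_\perp$. Given $(\xi,\Xi)$ with $\xi\in\Omega$, the matrix $Y$ is standard Gaussian. Moreover $F(\theta)=\Xi^\top\nu(\xi)$, and at a zero of $F$,
$$
\nabla F(\theta)=W+\mathrm{II}_{\theta,Y},\qquad W=\Xi^\top Q(\xi)\,\Xi .
$$
Given $\xi$, the vector $F(\theta)$ is standard Gaussian in $\mathbb R^{d-1}$. It is independent of $(W,Y)$, because $W$ depends on $\Xi$ only through $\Pi\Xi$. The Kac–Rice formula (Azaïs and Wschebor, 2009, Chapter 6) thus reads
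$$
\mathbb E\mathcal N=(2\pi)^{-(d-1)/2}\int_{\mathcal S}\mathbb E\big[\mathbf 1_{\xi\in\Omega_{\mathcal Z}}\,\mathbf 1_{W+\mathrm{II}\succeq0}\,\det(W+\mathrm{II})\big]\,d\theta. \tag{6}
$$

No compactness or nondegeneracy assumption is needed for (6). The field $F$ is jointly $C^1$ in $(\mathcal A,\theta)$ on an open set, and it is a submersion in $\mathcal A$. Its zero set is therefore a $C^1$ manifold of the same dimension as the space of $\mathcal A$. Apply the area formula to its projection onto $\mathcal A$, and the coarea formula to its projection onto $\theta$. This gives (6), as both formulas hold for nonnegative Borel integrands.

**Step 4: The determinant.** If $W+\mathrm{II}\succeq0$, then $\det(W+\mathrm{II})\le\det(W+\mathrm{II}^+)$. Condition on $Y$, and use an eigenbasis of $\mathrm{II}^+$ with eigenvalues $\lambda_i\ge0$. This change of basis does not alter the law of $\Xi$. Expanding in principal minors,
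$$
\det(W+\mathrm{II}^+)=\sum_{I\subseteq\{1,\dots,d-1\}}\det(W_{I,I})\prod_{i\notin I}\lambda_i .
$$
Lemma 2 applies to each nonempty minor, so
$$
\mathbb E\big[\mathbf 1_{\xi\in\Omega_{\mathcal Z}}\det(W+\mathrm{II}^+)\,\big|\,Y\big]\le e\sqrt d\,\det(wI+\mathrm{II}^+).
$$
Now use Lemma 3 with $\mu=1/5$, together with $d\le2P$:
$$
\mathbb E\mathcal N\le10e\,r\,(0.24\sqrt2\,e)^P\le28r\,e^{-P/13}.
$$
Adding the probability from Step 1 completes the proof. ∎

### A.4 Proof of Theorem 1

For (a), suppose that an SOSP has outputs $x$ with $\ell(x)>\alpha$, and let $z=\nabla\ell(x)$. For every $y$ with $\ell(y)\le\alpha$, convexity and (2) give
$$
\langle z,y\rangle=\langle z,y-x\rangle\le\ell(y)-\ell(x)<0 .
$$
So $z\ne0$ and $z/|z|\in\mathcal Z_\alpha$. Proposition 1 excludes this with the stated probability.

For (b), we have $\sqrt r\,\omega\le2\sqrt{rm}<0.9\sqrt{D(\alpha)}$. Apply Lemma 1 with $t=0.1\sqrt{D(\alpha)}$. With the stated probability, every nonzero $\Delta$ of rank at most $r$ has $\langle z,\mathcal A\Delta\rangle>0$ for some $z\in\mathcal Z_\alpha$. Hence $\hat L(\Delta)>\alpha$. Also $\hat L(0)>\alpha$ by assumption. ∎

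## Appendix B. Proofs for cross-entropy (Section 4.2)

For $k\ne y_i$, let $\zeta_{ik}\in\mathbb R^M$ equal $h_k-h_{y_i}$ in block $i$ and zero elsewhere. From now on, $\mathcal Z$ is the set of unit vectors in the convex cone generated by the $\zeta_{ik}$. The gradient of the loss is
$$
\nabla\ell=\frac1N\sum_i\sum_{k\ne y_i}p_{ik}\zeta_{ik}.
$$
Let $z=\sum c_{ik}\zeta_{ik}$ with $c_{ik}\ge0$. Its blocks satisfy
$$
|z_i|\ge-\langle z_i,h_{y_i}\rangle\ge\gamma\sum_kc_{ik}. \tag{7}
$$
So $\nabla\ell$ is always a positive multiple of an element of $\mathcal Z$.

Put $M_i(x)=\max_k\langle x_i,h_k-h_{y_i}\rangle\ge0$. By (7) and the Cauchy–Schwarz inequality,
$$
\max_{z\in\mathcal Z}\langle z,x\rangle\le\gamma^{-1}\Big(\sum_iM_i(x)^2\Big)^{1/2}. \tag{8}
$$
The variable $M_i(g)$ has mean at most $\sqrt{2\ln K}$. It is 2-Lipschitz, so its variance is at most 4. Hence
$$
w(\mathcal Z)^2\le2\gamma^{-2}N(2+\ln K). \tag{9}
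$$

### B.1 Proof of Lemma 4

**Step 1: Transversality.** Let $E$ be the span of a nonempty subset of the $\zeta_{ik}$, and let $1\le r'\le r$. The map $(\mathcal A,\Delta)\mapsto\operatorname{Proj}_E\mathcal A\Delta$ is a submersion in $\mathcal A$ whenever $\Delta\ne0$. By parametric transversality, almost surely $0$ is a regular value of $\operatorname{Proj}_E\mathcal A$ on the manifold of rank-$r'$ matrices. We assume this for all of the finitely many pairs $(E,r')$.

**Step 2: Divergent sequences.** Suppose that $t_j=|(u_j,v_j)|\to\infty$, that the losses and the matrices $u_j^\top u_j-v_j^\top v_j$ are bounded, and that the gradients of the unregularized objective are $o(t_j)$. We claim that the losses tend to zero.

Suppose not. Pass to a subsequence on which the losses stay away from zero, $(u_j,v_j)/t_j\to(\bar u,\bar v)$, and the bounded vectors $\nabla\ell$ converge to some $z$. By (7), $z$ is a nonzero element of the cone.

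The limit satisfies $\bar u^\top\bar u=\bar v^\top\bar v\ne0$, so $\bar\Delta=\bar u\bar v^\top\ne0$. The gradient condition gives $(\mathcal A^*z)\bar v=0$ and $(\mathcal A^*z)^\top\bar u=0$. Thus $\mathcal A^*z$ is orthogonal to the tangent space at $\bar\Delta$ of the manifold of matrices of the same rank. In particular $\langle z,\mathcal A\bar\Delta\rangle=0$.

Boundedness of the loss gives $\langle\zeta_{ik},\mathcal A\bar\Delta\rangle\le0$ for all $i,k$. Write $z$ as a positive combination of some of the $\zeta_{ik}$, and let $E$ be their span. Each of these generators must be orthogonal to $\mathcal A\bar\Delta$, so $\operatorname{Proj}_E\mathcal A\bar\Delta=0$. But the derivative of $\operatorname{Proj}_E\mathcal A$ at $\bar\Delta$ has range orthogonal to $z\in E\setminus\{0\}$. This contradicts Step 1.

**Step 3: Gradient flow.** Along the flow, $u^\top u-v^\top v$ is constant and the squared gradient norm is integrable. In particular the flow exists for all time.

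The objective is analytic. By Łojasiewicz's theorem, each trajectory either converges or tends to infinity in norm (Absil et al., 2005). In the second case, Step 2 applies at a sequence of times where the gradient tends to zero. The loss is monotone, so it tends to zero.

In the first case the limit is a stationary point. For a $C^1$ map with everywhere invertible derivative, the initial points that converge to linearly unstable fixed points form a null set (Lee et al., 2019). Applied to the time-one map, this shows that the limit is an SOSP outside a null set of initializations. This proves (a).

**Step 4: Weight decay.** A stationary point of the regularized objective has $Rv=-\lambda u$ and $R^\top u=-\lambda v$. Hence $u^\top u=v^\top v$ and $\langle R,uv^\top\rangle\le0$. By convexity, its loss is at most $\hat L(0)$.

Any subsequence of $(u_j,v_j)$ has a further subsequence that either converges or tends to infinity. In the first case the limit is an unregularized SOSP. In the second case the loss tends to zero by Step 2. This proves (b). ∎

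### B.2 Proof of Theorem 2

By (9) and Proposition 1, with the stated probability there is no SOSP. This is (a). Then $L^{\rm so}=0$, and Lemma 4 gives (b). It also gives (c), since $\hat L<(\ln2)/N$ forces $p_{iy_i}>1/2$ for every $i$.

For the converse, we first show that $w(\mathcal Z)\ge c_0\sqrt{N\ln K}$ for an absolute $c_0>0$.

- If $K\ge3$, take $z=\sum_i\zeta_{ik_i}/\sqrt{2N}$, where $k_i$ maximizes $\langle g_i,h_k\rangle$ over $k\neq y_i$. The expected maximum of $K-1$ standard Gaussians is of order $\sqrt{\ln K}$.
- If $K=2$, the hypothesis with small $c$ forces $N\ge2$. Then $\mathcal Z$ is a spherical orthant in dimension $N$, whose width is of order $\sqrt N$.

Apply Lemma 1 with $t=w(\mathcal Z)/2$. For small $c$, with the stated probability every unit $\theta$ of rank at most $r$ has $\max_{i,k}\langle\zeta_{ik},\mathcal A\theta\rangle>0$. By compactness, this maximum is bounded away from zero. So $\hat L$ is coercive on the closed set of matrices of rank at most $r$. It attains its minimum there, and that minimum is positive. ∎

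## Appendix C. Proofs for the sharp constant (Section 4.3)

Write $(\mathcal A_i\Delta)_k=\langle G_{ik},\Delta\rangle$, with independent standard Gaussian matrices $G_{ik}$, and put $S_i=G_{iy_i}$. "With high probability" means with probability tending to one.

By passing to subsequences we may assume that $m/n$ converges. We use the following consequence of the Marchenko–Pastur law. For each $\delta>0$ there is $\delta'>0$ such that, with high probability, the top $\lceil\delta'n\rceil$ singular values of a standard Gaussian $m\times n$ matrix lie in $[(1-\delta)\omega,(1+\delta)\omega]$.

### C.1 Proof of Lemma 5

Let $J=J_b$. The variable $\operatorname{top}_b(g)$ is a maximum of $\binom KJ$ Gaussians of variance $1/J$, so its mean is at most $\sqrt{2\ln(eK/J)}$. For a lower bound, form $J$ disjoint groups of $\lfloor K/J\rfloor$ coordinates and take the maximum of each. Together these give $\mathbb E\operatorname{top}_b(g)=(b+o(1))\kappa$.

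For a nonempty set $I$ of examples, $\sum_{i\in I}\operatorname{top}_b(x_i)$ is a maximum of linear forms, all of norm $\sqrt{|I|/J}$. Apply both parts of Lemma 1 with $t=\sqrt N\kappa$, and take a union bound over $I$. With probability at least $1-2^{N+1}K^{-N}$, for all $I$ and $\theta$,
$$
\Big|\sum_{i\in I}\big(\operatorname{top}_b(\mathcal A_i\theta)-\mathbb E\operatorname{top}_b(g)\big)\Big|\le\sqrt{N/J}\,\big(\sqrt r\,\omega+\sqrt N\kappa\big)=o(N\kappa).
$$
Take $I$ to be the set of positive terms, and then the set of negative terms. ∎

### C.2 Proof of Lemma 6

Here $N\ln K\asymp rn$, so $N\to\infty$ and $N=o(rn)$. In this proof $R$ is the gradient of $N\hat L$. Put $\epsilon_i=1-p_{iy_i}>0$, and $S_\eta=\sum_i\eta_iS_i$ for $\eta\in\mathbb R^N$. Then
$$
R=\sum_i\sum_{k\ne y_i}p_{ik}G_{ik}-S_\epsilon .
$$
We average the Hessian over directions built from the top singular vectors of an approximation to $S_\epsilon$.

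**Step 1: Test directions.** Fix a small $\delta>0$. Let $\|\cdot\|_{(q)}$ denote the sum of the top $q$ singular values. Choose $q=\lceil\delta'n\rceil$, with $\delta'>0$ fixed, so that for unit $\eta$,
$$
(1-\delta)q\omega\le\mathbb E\|S_\eta\|_{(q)}\le q\omega .
$$
Take a $\delta$-net of the unit sphere of $\mathbb R^N$, of size $e^{O(N)}$. For each net point $\eta$, let $A\in\mathbb R^{m\times q}$ and $B\in\mathbb R^{n\times q}$ hold the top singular vectors of $S_\eta$. These are independent of all $G_{ik}$ with $k\ne y_i$.

The norm $\|\cdot\|_{(q)}$ is $\sqrt q$-Lipschitz, so a deviation of $\delta q\omega$ has probability $e^{-\Omega(n^2)}$. With high probability, all net points therefore satisfy
$$
(1-2\delta)q\omega\le\|S_\eta\|_{(q)}\le2q\omega .
$$
It follows that $\|S_\eta\|_{(q)}\le4q\omega|\eta|$ for all $\eta\in\mathbb R^N$.

**Step 2: Two bounds for the wrong classes.** Condition on the $S_i$. With high probability, for all net points,
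$$
\Big(\sum_i\max_{k\ne y_i}\langle G_{ik},AB^\top\rangle^2\Big)^{1/2}=O(\sqrt{qN\ln K})=o(q\omega). \tag{10}
$$
Indeed, the left side has mean of this order and is $\sqrt q$-Lipschitz. A deviation of $\sqrt{qN\ln K}$ has probability at most $K^{-N/2}$, which survives the union bound. The last equality uses $r=o(n)$.

Next define a seminorm on $\mathbb R^m\times\mathbb R^n$ by
$$
\Psi(x,y)=\Big(\sum_i\max_{k\ne y_i}\big|A^\top G_{ik}\,y+B^\top G_{ik}^\top x\big|^4\Big)^{1/4}.
$$
Fix a unit vector $(x,y)$. Each norm inside the maximum is $\sqrt2$-Lipschitz in $G_{ik}$, and has second moment $q+2\langle A^\top x,B^\top y\rangle\le q+1$. The maximum over $k$ thus has $L^4$ norm at most
$$
\sqrt{q+1}+O(\sqrt{\ln K})=(1+o(1))\sqrt q .
$$
So $\mathbb E\Psi(x,y)\le(1+o(1))N^{1/4}\sqrt q$.

The variable $\Psi(x,y)$ is also $\sqrt2$-Lipschitz in the $G_{ik}$. It exceeds its mean by $\delta N^{1/4}\sqrt q$ with probability at most $e^{-\delta^2q\sqrt N/4}$. Since $N\to\infty$ and $N=o(n^2)$, we have $q\sqrt N\gg N+n$. We may therefore take a union bound over the net points $\eta$ and over a $\delta$-net of unit vectors $(x,y)$. Because $\Psi$ is a seminorm, with high probability
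$$
\Psi(x,y)^2\le(1+O(\delta))\,q\sqrt N\,(|x|^2+|y|^2) \tag{11}
$$
for all net points $\eta$ and all $(x,y)$.

**Step 3: The gradient.** Consider any SOSP, and use the $A,B$ of the net point nearest to $\epsilon/|\epsilon|$. Step 1 gives $\langle S_\epsilon,AB^\top\rangle\ge(1-6\delta)q\omega|\epsilon|$. By (10) and the Cauchy–Schwarz inequality,
$$
\operatorname{tr}(A^\top RB)\le-(1-7\delta)\,q\omega|\epsilon|. \tag{12}
$$
Also $R=\mathcal A^*z$, where $z/|z|\in\mathcal Z$ and $|z|\le\sqrt2|\epsilon|$. By Lemma 1 and (9), with high probability $|R|=O(n|\epsilon|)$ at all points simultaneously.

By (12), $R\ne0$. Step 1 of Appendix A.3 then shows that $\Delta=uv^\top$ has rank $r$. The substitution $(u,v)\mapsto(uO,vO^{-\top})$, with $O$ invertible, preserves SOSPs. We may therefore assume that $|u|^2=|v|^2=\|\Delta\|_*$, the nuclear norm.

**Step 4: A trace of the Hessian.** For $C\in\mathbb R^{q\times r}$, take $\dot u=AC$ and $\dot v=BC$, and put $V_C=ACv^\top+uC^\top B^\top$. The Hessian form (1) for $N\hat L$ is
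$$
\sum_i\operatorname{Var}_{k\sim p_i}\langle G_{ik},V_C\rangle+H_2(C),\qquad H_2(C)=2\operatorname{tr}(C^\top A^\top RB\,C).
$$
Let $\mathcal T$ be the subspace of those $C$ with $\langle S_i,V_C\rangle=0$ for all $i$. It has codimension at most $N$. On $\mathcal T$, the sum of variances is at most
$$
H_1(C)=\sum_i\sum_{k\ne y_i}p_{ik}\langle G_{ik},V_C\rangle^2 .
$$
The form $H_1$ is positive semidefinite on all of $\mathbb R^{q\times r}$. The trace of $H_2$ on $\mathcal T^\perp$ is at most $\sqrt N|H_2|$ in absolute value. Taking the trace on $\mathcal T$ gives
$$
0\le\operatorname{tr}H_1+\operatorname{tr}H_2+\sqrt N\,|H_2| .
$$
Let $u_l,v_l$ be the columns of $u,v$. By the Cauchy–Schwarz inequality, (11) and (12),
$$
\begin{aligned}
\operatorname{tr}H_1&\le|\epsilon|\sum_l\Psi(u_l,v_l)^2\le2(1+O(\delta))\,q\sqrt N\,\|\Delta\|_*\,|\epsilon|,\\
\operatorname{tr}H_2&=2r\operatorname{tr}(A^\top RB)\le-2(1-7\delta)\,rq\omega|\epsilon|,\\
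\sqrt N\,|H_2|&\le2\sqrt{Nr}\,|R|=o(rq\omega|\epsilon|).
\end{aligned}
$$
The last line uses $N=o(rn)$. Hence $\|\Delta\|_*\ge(1-O(\delta))\,r\omega/\sqrt N$, and
$$
|\Delta|\ge\frac{\|\Delta\|_*}{\sqrt r}\ge(1-O(\delta))\sqrt\rho\,\kappa .
$$
Since $\delta$ is arbitrary, the lemma follows. ∎

### C.3 Proof of Theorem 3

If $\rho=\infty$, Theorem 2 gives $L^{\rm so}=L^{\min}=0$ with high probability. Assume from now on that $\rho<\infty$. By Lemma 4, the two limits follow from a lower bound on $L^{\min}$ and an upper bound on $L^{\rm so}$. Both use Jensen's inequality in the form
$$
\ln\sum_ke^{x_k}\ge\ln J_b+\operatorname{top}_b(x). \tag{13}
$$

**Step 1: Lower bound on $L^{\min}$.** We may assume $\rho<1$. Fix $b\in(\sqrt\rho,1)$, and let $S=\sum_iS_i$. With high probability, every unit $\theta$ of rank at most $r$ satisfies
$$
\frac{\langle S,\theta\rangle}N\le\frac{\sqrt r\,\|S\|_{\rm op}}N\le(\sqrt\rho+o(1))\kappa .
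$$
By (13) and Lemma 5, for all $\tau\ge0$,
$$
\hat L(\tau\theta)\ge\ln J_b+\tau\kappa\big(b-\sqrt\rho-o(1)\big)-2\max_{i,k}|f^0_{ik}|\ge(1-b^2-o(1))\ln K .
$$
Let $b\downarrow\sqrt\rho$.

**Step 2: Loss equals entropy.** If $\rho=0$, then (2) and convexity give $L^{\rm so}\le\hat L(0)=(1+o(1))\ln K$, as required. So let $\rho>0$.

For logits $x$ with softmax $p$ and label $y$, we have
$$
-\ln p_y=\operatorname{Ent}(p)+\langle p,x\rangle-x_y,
$$
where $\operatorname{Ent}$ is the Shannon entropy. Average over the examples and use (2). At every stationary point,
$$
\Big|\hat L-\frac1N\sum_i\operatorname{Ent}(p_i)\Big|\le2\max_{i,k}|f^0_{ik}|=o(\ln K). \tag{14}
$$

**Step 3: Upper bound on $L^{\rm so}$.** Put $\beta=\min\{\sqrt\rho,1\}$, and fix $0<\delta<\beta/2$. Let $c=\beta-\delta$. Choose a grid $0=b_0<\dots<b_s=\beta-2\delta$ of mesh at most $\delta^2/2$. The following estimates hold with high probability, uniformly over SOSPs.

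By Lemma 6, an SOSP has $uv^\top=\tau\theta$ with $|\theta|=1$ and $\tau\ge(\beta-o(1))\kappa$. Its logits are $\tau\xi_i$, where $\xi_i=\mathcal A_i\theta+f^0_i/\tau$. The entries of $f_i^0/\tau$ are $o(\kappa)$. By Lemma 5 and Markov's inequality, all but $o(N)$ examples satisfy
$$
\operatorname{top}_b(\xi_i)=(b+o(1))\kappa\quad\text{for every }b\in\{b_1,\dots,b_s,c\}.
$$

Fix such an example, and let $\psi(b)=(1-b^2)\kappa^2/2+b\kappa\tau$. By (13), the logarithm of the softmax denominator is at least $\psi(c)-o(\kappa\tau)$.

Sort the coordinates of $\xi_i$ in decreasing order. Those in positions $J_{b_{l+1}}+1,\dots,J_{b_l}$ are each at most $\operatorname{top}_{b_{l+1}}(\xi_i)$. The logarithm of their contribution to the denominator is therefore at most
$$
\psi(b_l)+\tfrac12\delta^2\kappa\tau+o(\kappa\tau).
$$
On the other hand, for large $K$,
$$
\psi(c)-\psi(b_l)=(c-b_l)\,\kappa\tau\Big(1-\frac{(c+b_l)\kappa}{2\tau}\Big)\ge\delta^2\kappa\tau .
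$$
So each of these $s$ groups has softmax probability $o(1)$, and $p_i$ puts mass $1-o(1)$ on its top $J_{\beta-2\delta}$ classes. It follows that
$$
\operatorname{Ent}(p_i)\le\ln J_{\beta-2\delta}+o(\ln K)=\big(1-(\beta-2\delta)^2+o(1)\big)\ln K .
$$
The $o(N)$ remaining examples have entropy at most $\ln K$. Substitute into (14) and let $\delta\downarrow0$. This gives $L^{\rm so}\le((1-\rho)_++o(1))\ln K$.

**Step 4: Exact fitting when $\rho>1$.** Reserve the last $m'=\lceil\delta m\rceil$ rows, for a small fixed $\delta>0$. Let $S'$ be $S$ with these rows set to zero. Let $A,B$ hold its top $r$ singular vectors, and put $\theta=AB^\top/\sqrt r$ and $x=\mathcal A\theta$. Since $r=o(n)$ and $\rho>1$, for small $\delta$ there is a constant $\beta'>1$ such that $\langle S',\theta\rangle/N\ge\beta'\kappa$ with high probability.

Condition on such an $S'$. The wrong-class coordinates of $x$ are independent standard Gaussians. Each label coordinate is Gaussian, with mean at least $\beta'\kappa$ and variance at most one.

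Fix $t>0$ with $t\beta'>\sqrt{1+t^2}$, and let $g$ be independent of $\mathcal A$. In block $i$ of $g+tx$, the largest wrong-class coordinate minus the label coordinate has mean at most $(\sqrt{1+t^2}-t\beta')\kappa\to-\infty$. It has Gaussian tails of constant scale. Thus $\mathbb EM_i(g+tx)^2\to0$, uniformly in $i$.

Let $\mathcal Z_x=\{z\in\mathcal Z:\langle z,x\rangle\ge0\}$. On this set $\langle z,g\rangle\le\langle z,g+tx\rangle$. By (8) and Markov's inequality, with high probability $\mathcal Z_x$ is empty or has width $o(\sqrt N)$.

For $u'\in\mathbb R^{m\times r}$ supported on the reserved rows, put $\Gamma u'=\mathcal A(u'B^\top)$. Given the unreserved rows of all the $G_{ik}$, the map $\Gamma$ is a standard Gaussian matrix with $m'r\gg N$ columns. By Lemma 1, with high probability $\Gamma^\top z\ne0$ for every $z\in\mathcal Z_x$.

On this event, the affine space $x+\operatorname{range}\Gamma$ meets the open cone
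$$
\{x':\langle\zeta_{ik},x'\rangle<0\text{ for all }i\text{ and }k\ne y_i\}.
$$
Otherwise a separating hyperplane would give $z\in\mathcal Z_x$ with $\Gamma^\top z=0$. So some update $(A/\sqrt r+u')B^\top$, of rank at most $r$, raises every label logit strictly more than its competitors. Scaling this update up drives the loss to zero. ∎
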